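# On the strength of split cuts in lift-and-project formulations

Claude

*Autonomous unpublished manuscript*

## Abstract

Bodur, Dash and Günlük introduced the operator $\tilde N$, which adds all 0-1 split cuts to the extended formulation behind the Lovász-Schrijver operator $N$. They proved that it is at least as strong as one round of 0-1 split cuts followed by one round of $N$. We prove that it is at least as strong as two rounds of $N$, so it halves, up to rounding, the Lovász-Schrijver rank of every 0-1 mixed-integer set. For bounded relaxations, the inclusion holds in the extended space and generalizes to all Sherali-Adams levels. We then find both extremes of the speed-up. The factor two is attained. On the other hand, for every $n_1\ge2$ there is a polytope with $n_1$ binary and $n_1(n_1-1)$ continuous variables on which $\tilde N$ needs one step, while even the semidefinite operator $N_+$ needs all $n_1$ steps. Finally, we construct graphs of maximum degree five for which one step of $\tilde N$ on the fractional stable set polytope yields an inequality that needs linearly many rounds of $N_+$.

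*Keywords:* Integer programming, lift-and-project, split cuts, extended formulations, stable set polytope

## 1 Introduction

Let $P^{IP}$ be the set of points of a polyhedron $P$ whose first $n_1$ coordinates are binary. Lift-and-project operators tighten $P$ by multiplying its constraints by binary variables and their complements, linearizing, and projecting back. The standard examples are the 0-1 split closure $\mathcal S$ of Balas, Ceria and Cornuéjols [3], the operators $N$ and $N_+$ of Lovász and Schrijver [14], and the levels $SA^k$ of Sherali and Adams [17]. Each of $\mathcal S$, $N$ and $N_+$ reaches $\mathrm{conv}(P^{IP})$ in at most $n_1$ steps, and this many can be necessary [6, 10].

Bodur, Dash and Günlük [4] observed that $N(P)$ is obtained by adding a few 0-1 split cuts to an extended formulation $\hat M(P)$ of $P$, which gives a set $M(P)$, and then projecting. Their operator $\tilde N$ adds all 0-1 split cuts instead. Their main result [4, Theorem 3.3] is

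$$\mathcal S(\hat M(P))\subseteq M(\mathcal S(P)).\tag{1}$$

It gives $\tilde N(P)\subseteq N(\mathcal S(P))$, and hence convergence in $\lceil n_1/2\rceil$ steps. They also proved $SA^2(P)\subseteq\tilde N(P)$. They obtained $\tilde N(P)\subseteq N^2(P)$ for the fractional stable set polytope, where $N(P)=\mathcal S(P)$, and in their experiments on that polytope $N^2$, $\tilde N$ and $SA^2$ gave nearly the same bounds.

In this paper we replace $\mathcal S$ by $N$ on the right-hand side of (1). For bounded $P$ and every $r\ge1$ we prove

$$\mathcal S^r(\hat M(P))\subseteq M(N^r(P)).$$

For unbounded $P$ we prove the same inclusion after projection. This is strictly stronger than (1) already in dimension three. It shows that an instance of $N$-rank $t$ has $\tilde N$-rank at most $\lceil t/2\rceil$, and that a single lifting followed by plain split cuts keeps up with the whole Lovász-Schrijver hierarchy. We prove corresponding results for $N_+$ and, when $P$ is bounded, for every Sherali-Adams level.

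The worst-case count $\lceil n_1/2\rceil$ cannot be lowered for $\tilde N$. On individual instances, however, the gain can be as large as is logically possible. We give mixed-integer sets with $\tilde N$-rank one and $N_+$-rank $n_1$. More generally, one round of split cuts on the level-$k$ formulation can achieve what takes $\lceil n_1/k\rceil$ iterations of $SA^k$. These examples use continuous variables. For pure 0-1 sets we prove a linear separation between $\tilde N$ and $N_+$ on stable set polytopes of bounded-degree graphs.

Linear lower bounds on the $N_+$-rank for stable set are due to Schoenebeck, Trevisan and Tulsiani [16] and to Au and Tunçel [1, 2]. The new point here is that the hard inequality is obtained in one step of a linear operator, and therefore at the second Sherali-Adams level. Polynomial gaps between $N_+$-rank and some constant Sherali-Adams level can be extracted from proof complexity, for example from the composed pebbling formulas of Göös and Pitassi [11]. We borrow from that area the idea of hiding a quantity behind a function of several variables. Georgiou, Magen and Tourlakis [9] showed that the matrices of the $N_+$ hierarchy can violate triangle inequalities, and our graphs turn such violations into a violated inequality in the original variables. The lower bound perturbs the barycenter of a facet, as do Au and Tunçel [2]; see Cornuéjols and Dubey [7, Theorem 2] for a related argument for $\mathcal S$. We are not aware of an earlier separation that attains the maximum rank, or of a linear separation for stable set at level two.

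Section 2 fixes notation. Section 3 proves the inclusions and the separation for mixed-integer sets. Section 4 treats the stable set polytope.

## 2 Preliminaries

Let $I=\{1,\dots,n_1\}$ with $n_1\ge1$, and let $P\subseteq\mathbb R^n$ be a polyhedron whose description includes $0\le x_i\le1$ for $i\in I$. The *rank* of $P$ for an operator is the number of applications needed to obtain $\mathrm{conv}(P^{IP})$. An affine function is *valid* for a set if it is nonnegative on it.

### 2.1 0-1 split cuts

For a convex set $Q$ in a space that contains the $x$ variables, with $0\le x_i\le 1$ on $Q$ for $i\in I$, let

$$\mathcal S(Q)=\bigcap_{i\in I}\mathrm{conv}\big(Q\cap\{x_i\in\{0,1\}\}\big).$$

Splitting on one variable at a time shows that, for $T\subseteq I$,

$$\mathcal S^{|T|}(Q)\subseteq\mathrm{conv}\big(Q\cap\{x_i\in\{0,1\}\text{ for all }i\in T\}\big).\tag{2}$$

In particular $\mathcal S^{n_1}(P)=\mathrm{conv}(P^{IP})$ [3].

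### 2.2 Lift-and-project operators

A *literal* is a function $x_i$ or $1-x_i$ with $i\in I$. A *factor of order $k$* is a product of literals of $k$ distinct variables. For $k\le n_1$, a factor of smaller order is a sum of factors of order $k$.

We regard a point $y$ of a lifted space as a linear functional. Thus $y[h]$ is the value at $y$ of the linearization of the polynomial $h$, with $y[1]=1$, and the projection of $y$ is $(y[x_1],\dots,y[x_n])$.

Let $1\le k\le n_1$, and let $K\subseteq\mathbb R^n$ be a convex set that satisfies the bounds on the binary variables. The set $ESA^k(K)$ has one coordinate for each monomial that occurs in a product of a factor of order at most $k$ and an affine function. It is defined by

$$y[Fg]\ge0\quad\text{for all factors $F$ of order at most $k$ and all $g$ valid for $K$.}$$

For a polyhedron it suffices to take the defining inequalities as $g$. The set $LSA^k(K)$ is obtained by also identifying $x_i^2$ with $x_i$ for $i\in I$ in every monomial, and $SA^k(K)$ is its projection.

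For $k=1$ these three sets are written $\hat M(K)$, $M(K)$ and $N(K)$. The set $M_+(K)$ consists of the $y\in M(K)$ with $y[g^2]\ge0$ for all affine functions $g$ of the binary variables, and $N_+(K)$ is its projection. Finally,

$$\tilde N(P)=\mathrm{proj}_x\,\mathcal S(\hat M(P)).$$

All these operators are monotone and retain $P^{IP}$. It is known that $SA^k(P)\subseteq N^k(P)\subseteq\mathcal S^k(P)$ [14, 13] and that $SA^2(P)\subseteq\tilde N(P)$ [4, Theorem 3.10].

**Lemma 2.1.** *Let $P$ be bounded, let $y\in LSA^k(P)$, and let $F$ be a factor of order at most $k$. If $y[F]=0$, or if $y[\ell]=0$ for a literal $\ell$ of $F$, then $y[Fg]=0$ for every affine function $g$.*

*Proof.* The difference $\ell-F$ is a sum of factors, so $0\le y[F]\le y[\ell]$. Hence $y[F]=0$ in both cases. For large $\beta$ the functions $\beta\pm g$ are valid for $P$, and so $|y[Fg]|\le\beta y[F]=0$. $\square$

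## 3 The strength of lifted split cuts

We first show that the identification $x_i^2=x_i$ may be made before splitting. The argument is an instance of the fact that split closures commute with taking faces [8, Theorem 1].

**Lemma 3.1.** *$\mathcal S(ESA^k(P))=\mathcal S(LSA^k(P))$. In particular, $\mathcal S(\hat M(P))=\mathcal S(M(P))$.*

*Proof.* The equations that define $LSA^k(P)$ inside $ESA^k(P)$ are $y[(1-x_i)\prod_{j\in T}x_j]=0$, for $i\in T\subseteq I$ and $|T|\le k$. By [4, Lemmas 3.2 and 3.9], they hold on $\mathcal S(ESA^k(P))$. Their left-hand sides are nonnegative on $ESA^k(P)$, so $LSA^k(P)$ is a face. If a point of this face is a convex combination of points of $ESA^k(P)$ with positive weights, those points lie in the face as well. This gives one inclusion, and the other is monotonicity. $\square$

### 3.1 Strengthening the bound for the Lovász-Schrijver formulation

The proof of (1) in [4] treats one split cut of $P$ at a time. The next lemma handles every inequality valid for the projection of the lifted set, however it was derived.

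**Lemma 3.2.** *Let $Q\subseteq M(P)$ be convex and let $R=\mathrm{proj}_xQ$. If $P$ is bounded, then $\mathcal S(Q)\subseteq M(R)$. In general, every point of $\mathcal S(Q)$ can be turned into a point of $M(R)$ by changing only coordinates $y[x_ix_j]$ with $i\in I$ and $j\notin I$.*

*Proof.* Let $y\in\mathcal S(Q)$ and $i\in I$. Write $y=\lambda y^1+(1-\lambda)y^0$, where $y^a\in Q$ has projection $x^a\in R$ with $x_i^a=a$, and a term of weight zero is omitted. Then $\lambda=y[x_i]$.

For $j\in I$ we have $0\le y^0[x_ix_j]\le y^0[x_i]=0$ and $0\le y^1[(1-x_i)x_j]\le y^1[1-x_i]=0$. Thus $y^0[x_ix_j]=0$ and $y^1[x_ix_j]=x^1_j$, which gives

$$y[x_ix_j]=\lambda x_j^1.\tag{3}$$

If $P$ is bounded, Lemma 2.1 gives (3) for $j\notin I$ too. Otherwise we redefine $y[x_ix_j]$ by (3) for $j\notin I$. These coordinates are distinct for distinct $i$, so this can be done for all $i$ at once.

For every $g$ valid for $R$, equation (3) now yields

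$$y[x_ig]=\lambda g(x^1)\ge0,\qquad y[(1-x_i)g]=(1-\lambda)g(x^0)\ge0.\qquad\square$$

We can now state the main result.

**Theorem 3.3.** *Let $r\ge1$. If $P$ is bounded, then*

$$\mathcal S^r(\hat M(P))\subseteq M(N^r(P))\qquad\text{and}\qquad\mathcal S^r(M_+(P))\subseteq M_+(N_+^r(P)).$$

*For every polyhedron $P$, the projections of the two left-hand sides are contained in $N^{r+1}(P)$ and $N_+^{r+1}(P)$, respectively.*

*Proof.* Let $Q_j=\mathcal S^j(M(P))$ and $R_j=\mathrm{proj}_xQ_j$. By Lemma 3.1, $Q_r=\mathcal S^r(\hat M(P))$. Lemma 3.2 gives $R_j\subseteq N(R_{j-1})$ for $j\ge1$. Since $R_0=N(P)$, it follows that $R_j\subseteq N^{j+1}(P)$. If $P$ is bounded, the lemma also gives $Q_r\subseteq M(R_{r-1})\subseteq M(N^r(P))$.

For the semidefinite statements take $Q_j=\mathcal S^j(M_+(P))$. Its points satisfy the semidefiniteness constraint, and the change allowed in Lemma 3.2 does not affect that constraint. The same argument therefore applies with $M_+$ and $N_+$. $\square$

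**Corollary 3.4.** *For every polyhedron $P$ we have $\tilde N(P)\subseteq N^2(P)$. If $P$ has $N$-rank $t$, then its $\tilde N$-rank is at most $\lceil t/2\rceil$.*

The following example shows that this is strictly stronger than the bound from (1).

**Example 3.5.** Let $n=n_1=3$. In the coordinates $s_i=2x_i-1$, let $P$ be the convex hull of the points

$$(a,b,0),\qquad(a,ab/2,b),\qquad(-ab/2,a,b)\qquad\text{for }a,b\in\{-1,1\}.$$

Suppose that $y\in M(P)$ and $y[s_3]=b\in\{-1,1\}$. On the face $s_3=b$ of $P$, the equation $s_1=a$ forces $s_2=ab/2$, and $s_2=a$ forces $s_1=-ab/2$. Multiplying by the literals of $x_1$ therefore gives $y[s_1s_2]=b/2$, while the literals of $x_2$ give $y[s_1s_2]=-b/2$. So $N(P)$ misses both faces $s_3=\pm1$, and $N^2(P)=\emptyset$.

On the other hand, for $i\ne j$, each of the two points $\pm e_i$ is the midpoint of two listed points with $s_j=1$ and $s_j=-1$. Hence $\pm e_i\in\mathcal S(P)$ for all $i$. The point with $y[s_i]=0$ and $y[s_is_j]=0$ for $i\ne j$ then lies in $M(\mathcal S(P))$, and so $N(\mathcal S(P))\neq\emptyset$.

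**Remark 3.6.** The factor two in Corollary 3.4 is attained. Consider the usual cropped cube $P=\{s\in[-1,1]^{n_1}:\sum_i|s_i|\le n_1-1\}$ with $n_1\ge2$, which has no 0-1 point. Suppose a polytope contains all points of $\{0,\pm1\}^{n_1}$ with at least $d$ zeros. Replacing zeros by independent random signs shows that its image under $SA^2$, and hence under $\tilde N$, contains all such points with at least $d+2$ zeros. So $\tilde N^j(P)\ne\emptyset$ whenever $2j<n_1$. The $\tilde N$-rank is therefore $\lceil n_1/2\rceil$, while the $N$-rank is at most $n_1$. For $n_1=3$ this also shows that $\tilde N(P)\not\subseteq\mathcal S^3(P)$.

### 3.2 Analyzing the level-$k$ Sherali-Adams formulation

At level $k$, up to $k$ rounds of split cuts act together as a Sherali-Adams step.

**Theorem 3.7.** *If $P$ is bounded and $1\le j\le k\le n_1$, then $\mathcal S^j(ESA^k(P))\subseteq LSA^k(SA^j(P))$.*

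*Proof.* Let $F$ be a factor of order $k$ and let $g$ be valid for $SA^j(P)$. Write $F=F'F''$, where $F'$ has order $j$ and uses the variables in $T\subseteq I$. By Lemma 3.1 and (2), it is enough to prove $y[Fg]\ge0$ for those $y\in LSA^k(P)$ with $y[x_i]\in\{0,1\}$ for all $i\in T$.

If some literal of $F'$ has value zero under $y$, then $y[Fg]=0$ by Lemma 2.1. Otherwise each of the other $2^j-1$ factors of order $j$ on $T$ contains a literal of value zero. The $2^j$ factors sum to one, so Lemma 2.1 gives $y[Fg]=y[F''g]$. This is zero if $y[F'']=0$.

If $y[F'']>0$, define $y'[h]=y[F''h]/y[F'']$. Modulo the relations $x_i^2=x_i$, the product of $F''$ and a factor of order at most $j$ is zero or a factor of order at most $k$. Hence $y'\in LSA^j(P)$. Its projection lies in $SA^j(P)$, and so $y'[g]\ge0$. $\square$

Let $\tilde N_k(P)=\mathrm{proj}_x\,\mathcal S(ESA^k(P))$, so that $\tilde N_1=\tilde N$. We write $(SA^k)^p$ for $p$ successive applications of $SA^k$.

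**Corollary 3.8.** *Let $P$ be bounded and $1\le k\le n_1$. Then $\tilde N_k(P)\subseteq SA^k(N(P))$, and $\tilde N_k$ reaches the integer hull in at most $\lceil n_1/(k+1)\rceil$ steps. Moreover, for all $p\ge1$,*

$$\mathrm{proj}_x\,\mathcal S^{pk}(ESA^k(P))\subseteq(SA^k)^{p+1}(P).$$

*Proof.* Take $j=1$ in Theorem 3.7 and use $SA^k(N(P))\subseteq\mathcal S^{k+1}(P)$. For the last statement, apply the theorem $p$ times with $j=k$. $\square$

### 3.3 Comparing one round of split cuts to iterated operators

Iterating $SA^k$ always gives the integer hull within $\lceil n_1/k\rceil$ steps. We next show that all these steps can be needed on a set for which $\tilde N_k$ needs only one.

Fix $1\le k<n_1$. Put $s_i=2x_i-1$ and $s_A=\prod_{i\in A}s_i$. For $T\subseteq I$ and $\sigma\in\{-1,1\}^T$, put

$$d_\sigma=\sum_{i\in T}(1-\sigma_is_i),\qquad\sigma_A=\prod_{i\in A}\sigma_i\quad(A\subseteq T).$$

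In this subsection $A$ always denotes a $k$-subset of $I$, and $B$ a $(k+1)$-subset. Introduce a continuous variable $w_{A,B}$ for each of the $m=(n_1-k)\binom{n_1}k$ pairs $A\subset B$, and let $\varepsilon=(2m)^{-n_1}$. The polytope $P_k$ is defined by $-1\le s_i\le1$, $-1\le w_{A,B}\le1$ and

$$\sigma_A\sum_{B\supset A}w_{A,B}\ge\varepsilon-n_1d_\sigma\qquad\text{for all $A$ and }\sigma\in\{-1,1\}^A,\tag{4}$$

$$\sum_{A\subset B}\sigma_Aw_{A,B}\le n_1d_\sigma\qquad\text{for all $B$ and }\sigma\in\{-1,1\}^B.\tag{5}$$

For fixed $k$, this description has encoding size polynomial in $n_1$. At a binary point, the products $s_Aw_{A,B}$ would form a flow in which every $A$ sends a positive amount and no $B$ receives a positive amount.

**Theorem 3.9.** *We have $\tilde N_k(P_k)=\emptyset$, but $(SA^k)^j(P_k)\ne\emptyset$ for every $j<n_1/k$. Moreover, $N_+^{n_1-1}(P_1)\ne\emptyset$. In particular, $P_1$ has $\tilde N$-rank one, and its $N$-rank and $N_+$-rank are both $n_1$.*

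*Proof.* Suppose that $y\in\mathcal S(LSA^k(P_k))$. Let $F_\sigma$ denote the factor that is the indicator of the sign pattern $\sigma$. Multiplying (4) by $F_\sigma$ and summing over $\sigma$ gives

$$\sum_{B\supset A}y[s_Aw_{A,B}]\ge\varepsilon\quad\text{for all }A.\tag{6}$$

We claim that

$$\sum_{A\subset B}y[s_Aw_{A,B}]\le0\quad\text{for all }B.\tag{7}$$

To prove (7), fix $B$ and $t\in B$. By splitting on $x_t$, we may assume that $y\in LSA^k(P_k)$ and $y[s_t]=c\in\{-1,1\}$. For each $\tau\in\{-1,1\}^{B\setminus\{t\}}$, multiply (5) with $\sigma=(\tau,c)$ by $F_\tau$, and sum over $\tau$. The result is

$$\sum_{A\subset B}y[\tilde s_Aw_{A,B}]\le n_1\,y[1-cs_t]=0,$$

where $\tilde s_A$ is $s_A$ with $s_t$ replaced by $c$. The difference $s_A-\tilde s_A$ is a linear combination of factors of order $k$ that contain the literal $(1-cs_t)/2$. So Lemma 2.1 gives (7). Summing (6) over $A$ and (7) over $B$ yields a contradiction. By Lemma 3.1, $\tilde N_k(P_k)=\emptyset$.

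We turn to the lower bounds. A *state* consists of a set $U\subseteq I$, a pattern $\rho\in\{-1,1\}^U$, and numbers $\theta_{A,B}$ for the pairs with $A\subseteq U$, such that

$$\sum_{B\supset A}\theta_{A,B}=\varepsilon\quad(A\subseteq U),\qquad\sum_{A\subset B}\theta_{A,B}=0\quad(B\subseteq U).\tag{8}$$

Its *point* has $s_i=\rho_i$ on $U$ and $s_i=0$ elsewhere. It has $w_{A,B}=\rho_A\theta_{A,B}$ if $A\subseteq U$, and $w_{A,B}=0$ otherwise. A state has *depth $j$* if $|U|\le n_1-1-jk$ and all $|\theta_{A,B}|\le(2m)^{-j}$. We show by induction that the point of a state of depth $j$ lies in $(SA^k)^j(P_k)$, and also in $N_+^j(P_1)$ when $k=1$.

Let $j=0$. An inequality (4) or (5) with $d_\sigma=0$ holds by (8). In all the others $d_\sigma\ge1$, and they follow from $|w_{A,B}|\le1$.

Let $j\ge1$, so that $|I\setminus U|\ge k+1$. We first extend $\theta$ to all pairs so that the first equation of (8) holds for every $A$, and the second holds for every $B$ that meets $U$.

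Consider the sets $A$ and $B$ that are not contained in $U$. To each such $A$ assign a successor by adding an element outside $U\cup A$. To each such $B$ that meets $U$ assign a successor by deleting an element of $U$. Along successors, the size of the intersection with $U$ never grows and drops at every second step. We thus obtain a forest whose roots are the sets $B$ disjoint from $U$. Its edges are pairs on which $\theta$ is not yet defined.

Set $\theta$ to zero on the remaining undefined pairs. Then choose its values on the forest from the leaves to the roots, so that the equation of each non-root holds. Each new value is a signed sum of at most $\binom{n_1}k\le m$ copies of $\varepsilon$ and at most $m$ old values. It therefore has absolute value at most $(2m)^{-(j-1)}$.

Now let $s$ be a uniformly random extension of $\rho$ to $\{-1,1\}^I$, and let $w_{A,B}=s_A\theta_{A,B}$ for all pairs. The mean of $(s,w)$ is the point of the given state. Condition on any possible values of $s$ on a set $T$ with $|T|\le k$. Every $B\subseteq U\cup T$ meets $U$, since $|B|>k$. Hence the conditional mean is the point of a state of depth $j-1$ on $U\cup T$. By induction, the functional $y[h]=\mathbb E\,h(s,w)$ lies in $LSA^k\big((SA^k)^{j-1}(P_k)\big)$. It is nonnegative on squares, so for $k=1$ it also lies in $M_+(N_+^{j-1}(P_1))$. This completes the induction.

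The state with $U=\emptyset$ has depth $j$ whenever $jk\le n_1-1$, and the theorem follows. $\square$

The lifted points in this lower bound are moments of true distributions on $\{0,1\}^{n_1}\times\mathbb R^m$. The bound therefore survives if each round also imposes all the constraints that such moments satisfy, for example the triangle inequalities.

## 4 Application to the stable set polytope

For a graph $G$, let $\mathrm{FSTAB}(G)$ be the set of $x\in[0,1]^{V(G)}$ with $x(w)+x(w')\le1$ for every edge $ww'$. All variables are now binary. We show that one step of $\tilde N$ can be out of reach of linearly many rounds of $N_+$.

**Theorem 4.1.** *Let $H$ be a simple cubic graph of treewidth $\tau$. There is a graph $G$ with $30|V(H)|$ vertices and maximum degree at most five such that*

$$N_+^{\tau-2}(\mathrm{FSTAB}(G))\not\subseteq\tilde N(\mathrm{FSTAB}(G)).$$

There is a constant $c>0$ such that arbitrarily large cubic graphs $H$ have treewidth at least $c|V(H)|$, because cubic expanders exist [5] and have linear treewidth [12]. For these graphs, some inequality valid for $\tilde N(\mathrm{FSTAB}(G))$, and hence for $SA^2(\mathrm{FSTAB}(G))$, needs $\Omega(|V(G)|)$ rounds of $N_+$.

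### 4.1 The graph and the inequality

We speak of *nodes* of $H$ and *vertices* of $G$. Orient $H$ so that every node has an incoming and an outgoing edge. This can be done by joining a new node to all nodes and following an Euler tour of each component. Each edge then consists of two half-edges, its *tail* and its *head*.

For a half-edge $a$, let $a^*$ be the other half of its edge. Order the three half-edges at each node cyclically, and let $a^+$ and $a^-$ be the successor and the predecessor of $a$.

For each half-edge $a$, the graph $G$ has ten vertices: $a$, $\bar a$, and $t^a_{ij}$, $r^a_j$, $q^a_j$ for $i,j\in\{1,2\}$. Let $a^\circ$ be the vertex $\overline{a^*}$ if $a$ is a tail, and the vertex $a^*$ if $a$ is a head. The edges of $G$ are those of the cliques

$$\{a,\bar a\},\qquad\{t^a_{11},t^a_{12},a^+\},\qquad\{t^a_{21},t^a_{22},a^\circ\},\qquad\{t^a_{1j},t^a_{2j},r^a_j\}\quad(j=1,2),\tag{9}$$

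together with $q^a_jr^a_j$ and $q^a_j\bar a$ for $j=1,2$. The vertices $a$ and $\bar a$ have degree at most five, and all others have degree at most four.

Let $P=\mathrm{FSTAB}(G)$. Let $L$ be the affine space on which the coordinates of each clique in (9) sum to one. Define

$$f(x)=|V(H)|+\sum_{b\text{ head}}x(b)-\sum_a\big(x(q^a_1)+x(q^a_2)\big).$$

Write $\xi_a=x(a)$ and $z_1^a=1-\xi_{a^+}$. Let $z^a_2=\xi_{a^*}$ if $a$ is a tail, and $z_2^a=1-\xi_{a^*}$ if $a$ is a head. For a node $v$ put

$$h_v=1-\sum_{a\text{ at }v}\xi_a(1-\xi_{a^+}).$$

For binary $\xi$, we have $h_v=1$ if the three values at $v$ are equal, and $h_v=0$ otherwise. In the first case we call $v$ *defective*. An edge with tail $a$ and head $b$ satisfies $\xi_az_2^a+\xi_bz_2^b=\xi_b$. Therefore

$$|V(H)|+\sum_{b\text{ head}}\xi_b-\sum_a\xi_a(z^a_1+z^a_2)=\sum_vh_v.\tag{10}$$

**Lemma 4.2.** *We have $f\ge0$ on $\tilde N(P)\cap L$.*

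*Proof.* Let $y\in\mathcal S(\hat M(P))$ have its projection in $L$. For a clique $K$ in (9), the function $g_K=1-\sum_{w\in K}x(w)$ is valid for $N(P)$, since $|K|\le3$ [14]. By Theorem 3.3, $y[\ell g_K]$ and $y[(1-\ell)g_K]$ are nonnegative for every literal $\ell$. Their sum is zero, so both vanish. Hence $y[\ell g]$ depends only on the restriction of the affine function $g$ to $L$.

On $L$ we have $z^a_1+z^a_2=2-x(r^a_1)-x(r^a_2)$ and $\xi_a=1-x(\bar a)$. The two edge inequalities at $q_j^a$ give

$$y[\xi_a(1-x(r^a_j))]\ge y[\xi_a\,x(q^a_j)]=y[(1-x(\bar a))\,x(q^a_j)]\ge y[x(q^a_j)^2]=y[x(q^a_j)].$$

Summing over $j$ and $a$ and using (10), we obtain $y[f]\ge\sum_vy[h_v]$.

It remains to check $y[h_v]\ge0$, which is a triangle inequality of Padberg [15]. Split on $\xi_a$ for a half-edge $a$ at $v$. On the two sides, $y[h_v]$ equals $y[(1-\xi_{a^+})(1-\xi_{a^-})]$ and $y[\xi_{a^+}\xi_{a^-}]$, respectively. Both are nonnegative. $\square$

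### 4.2 Families of stable sets

A *configuration* consists of a value $\xi_a\in\{0,1\}$ and a permutation $\pi_a$ of $\{1,2\}$ for each half-edge $a$. It determines a point with $x(a)=\xi_a$, $x(\bar a)=1-\xi_a$ and, for $j=\pi_a(i)$,

$$x(t^a_{ij})=z^a_i,\qquad x(t^a_{i,3-j})=0,\qquad x(r^a_j)=1-z^a_i,\qquad x(q^a_j)=\xi_az^a_i.$$

This point is the incidence vector of a stable set and lies in $L$. We use a configuration and its point interchangeably. By (10), $f$ counts its defective nodes. We call it *tight* if $f=0$.

For $C\subseteq V(H)$, a *$C$-family* is the set of all configurations that agree with a fixed choice of the following data:

- the values $\xi_a$ at all nodes outside $C$, chosen so that none of these nodes is defective;
- the permutations $\pi_a$ for all half-edges of edges that are not in $H[C]$.

A $C$-family contains a $C'$-family for every $C'\subseteq C$. The next lemma shows that $f\ge0$ is facet-defining for such a family, and that it remains so after a small restriction.

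**Lemma 4.3.** *Let $\mathcal X$ be a $C$-family, where $H[C]$ is connected and has an edge. Let $\mathcal X'$ be one of the following sets:*

*(a) $\mathcal X$ itself;*

*(b) the subset obtained by also fixing $\xi_c$, $\pi_{c^-}$ and $\pi_{c^*}$, where $c$ is a half-edge at a node $v$ of degree three in $H[C]$ and $H[C]-v$ is connected.*

*Then every affine function that vanishes on the tight points of $\mathcal X'$ agrees on $\mathcal X'$ with a multiple of $f$.*

*Proof.* Let $\phi$ be such a function, and let $\kappa_{a,j}$ be its coefficient of $x(q^a_j)$. Fix permutations $\pi$ allowed by $\mathcal X'$. Then $\phi$ equals an affine function of $\xi$ plus

$$\sum_a\sum_{i=1}^2\kappa_{a,\pi_a(i)}\,\xi_az^a_i.$$

We regard this as a multilinear quadratic polynomial in the variables $\xi_a$ that are free in $\mathcal X'$. The tight choices of $\xi$ form a product over the nodes, and in this product every free variable takes both values.

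Since $H$ is simple, two distinct nodes share at most one quadratic monomial. For an edge with tail $a$ and head $b$, this monomial is $\xi_a\xi_b$. Suppose both variables are free. At each of the two nodes choose two nondefective patterns that differ in the relevant variable. The mixed second difference of $\phi$ over these choices is zero, so the coefficient of $\xi_a\xi_b$ vanishes:

$$\kappa_{a,\pi_a(2)}=\kappa_{b,\pi_b(2)}.\tag{11}$$

Thus $\phi$ is a sum of polynomials, one for each node $u\in C$. Each is constant on the nondefective patterns of its node, and we may take all these constants to be zero.

A polynomial of degree at most two that vanishes on the nondefective patterns of $u$ is a multiple of $h_u$. With two free variables this holds because there is only one defective pattern. With three, the polynomial has the form $\alpha\prod\xi_a+\beta\prod(1-\xi_a)$, and the absence of a cubic term forces $\alpha=\beta$. Hence

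$$\phi=\sum_{u\in C}\lambda_u(\pi)\,h_u.$$

If $a$ is at $u$ and both $\xi_a$ and $\xi_{a^+}$ are free, comparing the coefficients of $\xi_a\xi_{a^+}$ gives

$$\lambda_u(\pi)=-\kappa_{a,\pi_a(1)}.\tag{12}$$

Call an edge with half-edges $a,b$ *open* if $\xi_a,\xi_{a^+},\xi_b,\xi_{b^+},\pi_a,\pi_b$ are all free. For an open edge, varying $\pi_a$ and $\pi_b$ in (11) shows that $\kappa_{a,1}=\kappa_{a,2}=\kappa_{b,1}=\kappa_{b,2}$. By (12), the numbers $\lambda_u(\pi)$ at its two ends are equal and do not depend on $\pi$.

In case (a), all edges of $H[C]$ are open. In case (b), all edges of $H[C]-v$ are open, and so is the edge of $c^+$. In both cases the open edges connect $C$. So all $\lambda_u(\pi)$ equal one number $\lambda$, and $\phi=\lambda f$ on $\mathcal X'$. $\square$

### 4.3 The lower bound for the semidefinite operator

**Lemma 4.4.** *Let $k\ge0$ and let $\mathcal X$ be a $C$-family, where $H[C]$ has treewidth at least $k+2$. Then $N_+^k(P)\cap\mathrm{aff}(\mathcal X)$ contains a point with $f<0$.*

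*Proof.* We use induction on $k$. The treewidth of a graph is attained by one of its blocks, so by passing to a subfamily we may assume that $H[C]$ is 2-connected. Let $\mathcal T$ be the set of tight configurations in $\mathcal X$. Note that $f$ takes each of the values $0$, $1$ and $2$ on $\mathcal X$.

Let $k=0$. Let $\bar p$ be the barycenter of $\mathcal T$, and take $X\in\mathcal X$ with $f(X)=1$. If an edge or bound inequality of $P$ holds with equality at $\bar p$, then its slack vanishes on $\mathcal T$. By Lemma 4.3, the slack equals $\lambda f$ on $\mathcal X$. It takes only the values $0$ and $1$ on stable sets, so $\lambda=0$. Hence $\bar p+\delta(\bar p-X)\in P$ for small $\delta>0$, and $f=-\delta$ at this point.

Let $k\ge1$. Then $H[C]$ is not a cycle, so it has a node $v$ of degree three. Choose $X\in\mathcal X$ with $\xi_a=0$ for all $a$ at $v$. At the other nodes of $C$, let $\xi_a=1$ on tails and $\xi_a=0$ on heads. Only $v$ is defective, so $f(X)=1$. Also choose $X_2\in\mathcal X$ with $f(X_2)=2$.

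*Step 1: restrictions that fix one coordinate.* We consider two types of subsets of $\mathcal X$, both containing $X$:

- (i) for a node $u\in C\setminus\{v\}$, the configurations that agree with $X$ in $\xi_a$, $\pi_a$ and $\pi_{a^*}$ for all $a$ at $u$;
- (ii) for a half-edge $c$ at $v$, the configurations that agree with $X$ in $\xi_c$, $\pi_{c^-}$ and $\pi_{c^*}$.

We claim that every coordinate $x(w)$ is constant on some set $\mathcal X'$ of one of these types.

For every half-edge $c$, the triple $(\xi_c,\pi_{c^-},\pi_{c^*})$ is constant on such a set. Indeed, if $c$ lies at a node outside $C$, the triple is already constant on $\mathcal X$. This settles the vertices $a$ and $\bar a$. Given $\pi_a$, each of $x(t^a_{ij})$ and $x(r^a_j)$ depends on a single $\xi_c$ with $c\in\{a^+,a^*\}$. Since then $a\in\{c^-,c^*\}$, these vertices are settled too.

It remains to treat $x(q^a_j)=\xi_az^a_i$, where $j=\pi_a(i)$ in $X$. If $\xi_a=0$ or $z_i^a=0$ at $X$, the preceding argument keeps the product at zero. Suppose that both equal one.

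- If $i=1$, then $a$ is not at $v$. We use type (i) at the node of $a$, unless this node is outside $C$, in which case $x(q_j^a)$ is constant on $\mathcal X$.
- If $i=2$, then the head of the edge of $a$ has value one, and so it lies at a node outside $C$. Its value and $\pi_a$ are then constant on $\mathcal X$, and it suffices to fix the value of the tail.

This proves the claim.

*Step 2: expressing $X$ by other points.* Let $\mathcal X'$ be of type (i) or (ii), and let $\mathcal T'$ be its set of tight configurations. As $H[C]$ is 2-connected, Lemma 4.3 applies to $\mathcal X'$: case (a) with $C\setminus\{u\}$ for type (i), and case (b) for type (ii).

Moreover, $\mathcal X'$ contains a family for $C$ minus one node, and deleting a node lowers treewidth by at most one. By induction there is a point $\bar x\in N_+^{k-1}(P)\cap\mathrm{aff}(\mathcal X')$ with $f(\bar x)<0$.

The linear functional $g\mapsto g(X)+g(\bar x)/|f(\bar x)|$ on affine functions vanishes at $f$. By Lemma 4.3, it vanishes at every $g$ that is zero on $\mathcal T'$. Hence there are real numbers $\gamma_p$ such that, for all affine $g$,

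$$-g(X)=\frac{g(\bar x)}{|f(\bar x)|}+\sum_{p\in\mathcal T'}\gamma_p\,g(p).\tag{13}$$

*Step 3: the lifted point.* For small $\delta>0$ and quadratic polynomials $h$, define

$$y[h]=\frac1{|\mathcal T|-2\delta}\Big(\sum_{p\in\mathcal T}h(p)+\delta\,h(X_2)-3\delta\,h(X)\Big).$$

This is an affine combination of evaluations at 0-1 points of $\mathcal X$. So it respects $x(w)^2=x(w)$, and its projection lies in $\mathrm{aff}(\mathcal X)$. Also $y[f]<0$, because $f(X_2)-3f(X)=-1$. We show that $y\in M_+(N_+^{k-1}(P))$ when $\delta$ is small enough.

Let $\ell$ be a literal, and let $g$ be valid for $N_+^{k-1}(P)$. Then $g$ is nonnegative on all stable sets. If $\ell(X)=0$, it follows at once that $y[\ell g]\ge0$. If $\ell(X)=1$, use Step 1 to choose $\mathcal X'$ on which $\ell=1$, and substitute (13). As soon as $3\delta|\gamma_p|\le1$ for all $p\in\mathcal T'$, the value $y[\ell g]$ is a nonnegative combination of values of $g$ at stable sets and at $\bar x$. The numbers $\gamma_p$ do not depend on $g$, and there are finitely many literals, so one $\delta$ serves for all of them.

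Finally, $y[g^2]$ depends only on the restriction of the affine function $g$ to $\mathcal X$. On the space of these restrictions, the form $\sum_{p\in\mathcal T}g(p)^2$ is positive semidefinite, and by Lemma 4.3 its kernel is spanned by $f$. The form $g(X_2)^2-3g(X)^2$ takes the value $4-3>0$ at $g=f$. By compactness of the unit sphere, the first form plus $\delta$ times the second is positive definite for all small $\delta>0$. Thus $y\in M_+(N_+^{k-1}(P))$, and its projection is the required point. $\square$

*Proof of Theorem 4.1.* A simple cubic graph has treewidth at least three. Lemma 4.4 with $C=V(H)$ gives a point of $N_+^{\tau-2}(P)\cap L$ with $f<0$. By Lemma 4.2, this point is not in $\tilde N(P)$. $\square$

## 5 Concluding remarks

We have shown that $SA^2(P)\subseteq\tilde N(P)\subseteq N^2(P)$ for every polyhedron $P$. By Remark 3.6 and Theorem 3.9, a mixed-integer set of $N$-rank $n_1$ can have $\tilde N$-rank as large as $\lceil n_1/2\rceil$ and as small as one. By Theorem 4.1, the close agreement of $N^2$ and $\tilde N$ on the random graphs of [4] does not reflect the worst case.

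Bodur, Dash and Günlük also defined $\tilde N_+$ by imposing semidefiniteness on $\mathcal S(\hat M(P))$. They noted that $\tilde N_+(P)\subseteq N_+(\mathcal S(P))$ and suggested comparing $\tilde N_+$ with $N_+$. Lemmas 3.1 and 3.2 improve their inclusion to $\tilde N_+(P)\subseteq N_+(N(P))$. Since $\tilde N_+(P)\subseteq\tilde N(P)$, Theorems 3.9 and 4.1 show that no sublinear number of rounds of $N_+$ matches one step of $\tilde N_+$ in general.

Our separations concern exact validity. Theorem 4.1 gives no bound on integrality gaps, and it does not assert that $\tilde N$ yields the whole stable set polytope. We also leave open whether $SA^2$ can outperform an unbounded number of rounds of $\tilde N$.
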